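# Approximation Thresholds of Stochastic Multidimensional Knapsack Problems with Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the knapsack problem with $m$ capacities, independent random sizes, and a joint probabilistic constraint at a fixed level $q$, where $m$ is part of the input. In each dimension the sizes come from a one-parameter convolution family whose distribution function is logconcave in the parameter, as in the models of Yoda and Prékopa. To every such model we attach an explicit number $\Gamma$. Under mild computability assumptions, the problem can be approximated within $O(\Gamma)$, and if $\Gamma\ge m^\varepsilon$ it is $\mathcal{NP}$-hard to approximate within $\Gamma m^{-\varepsilon}$. For normal sizes, with $q\ge1/2$ and a fixed capacity of at least four times the variance-to-mean ratio, the threshold is $m^{1/4}$. We also determine how the exponent rises to $1$ as the capacity grows. For binomial sizes with a fixed success probability and a fixed capacity of at least one, the threshold is $m^{1/2}$. For Poisson sizes with a fixed integer capacity $K$, given a feasibility test, it is the constant $1/\alpha$, where $\mathbb E[\mathrm{Pois}(\alpha)^{K+1}]=1$.

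**Keywords:** stochastic programming; probabilistic constraints; multidimensional knapsack problem; approximation algorithms; hardness of approximation

## 1 Introduction.

The multidimensional knapsack problem asks for a most valuable subset of $n$ items that fits within $m$ capacities. For fixed $m$ it has a polynomial-time approximation scheme (PTAS), due to Frieze & Clarke [8]. When $m$ is part of the input, even the ratio $m^{1-\varepsilon}$ is hard to attain (see Dean et al. [5] and Chekuri et al. [3]). For 0-1 sizes and a fixed integer capacity $K$, the exponent is $1/(K+1)$ (see Srinivasan [18] and Chekuri & Khanna [2]).

When the sizes are random, one requires all capacities to be respected simultaneously with probability at least $q$. For one capacity, linear reformulations were found by Fortz & Poss [7], and approximation schemes by Goyal & Ravi [9] and De [4], among others. For many capacities, Yoda & Prékopa [19] obtained convex formulations for independent gamma, normal, Poisson, and binomial sizes. This leaves open how close the relaxations are to the integer problem, and how well that problem can be solved in polynomial time. We know of no earlier tight bounds for these models when $m$ is unbounded.

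We answer both questions, up to a factor $m^\varepsilon$, for every convex model of this kind that can be evaluated efficiently. The answer is a number $\Gamma$, defined by a scalar inequality for the distribution function. The relaxation of [19], with one linear inequality added, can be rounded with a loss of $O(\Gamma)$ (Theorem 3.1). If $\Gamma\ge m^\varepsilon$ for large $m$, no polynomial-time algorithm attains $\Gamma m^{-\varepsilon}$ unless $\mathcal P=\mathcal{NP}$ (Theorem 3.2). The parameters may grow with $m$ in both theorems. For a fixed model whose overflow probability vanishes like an integer power of the load, we find the exact constant, given a feasibility test (Theorems 4.1 and 4.2).

The four models of [19] turn out to have four different thresholds.

| Sizes | Fixed parameters | Threshold ratio |
|---|---|---|
| gamma | capacity and scale | $1$ |
| Poisson | capacity $K=1,2,3,\dots$ | $1.618\ldots,\ 2.414\ldots,\ 3.50\ldots,\ \dots$ |
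| normal, $q\ge1/2$ | variance-to-mean ratio $\lambda$, capacity $W\ge4\lambda$ | $m^{1/4}$ |
| binomial | success probability, capacity $W\ge1$ | $m^{1/2}$ |

For normal sizes we also find the whole transition to the deterministic problem. If $W/\lambda=\kappa\ln m$ with $\kappa\le4$, the exponent is $(3\sqrt{1+2\kappa}-1-\kappa)/8$. If $W/\lambda=m^c$ with $c>0$, it is $\min\{1,\,1/2+c/4\}$.

The closest earlier work concerns deterministic convex costs. Makarychev & Sviridenko [14] bound the loss of randomized rounding by Poisson moments. Paccagnan & Gairing [15] show that such ratios are optimal for minimizing congestion costs, and Barman et al. [1] prove a counterpart for concave coverage. There the nonlinear function is the objective, and the ratio does not involve $m$. For the cost functions that arise from normal or binomial sizes, that ratio is infinite. Klimm et al. [13] obtain the golden ratio for packing under one convex quadratic constraint, and our added inequality generalizes their diagonal inequality.

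We borrow several techniques. The derandomization uses the pessimistic estimators of Raghavan [16]. The reduction of section 3.2 combines the clique rows of [2] with the rows of unequal sizes of [3, 5]. The reduction of section 4.2 uses the partition systems of Feige [6], as do [1, 15].

Section 2 states the model and defines $\Gamma$. Section 3 proves the general upper and lower bounds, and section 4 finds the exact constants. Section 5 applies the results to the four distributions.

## 2 Formulation of the problem.

### 2.1 Risk functions.

Fix a rational $q\in(0,1)$ and put $B:=-\ln q$. For each dimension, or *row*, $i=1,\dots,m$ we have a capacity $W_i$ and a family of random variables $X_i(s)$. Here $X_i(0)=0$, and the parameter $s$ adds under independent summation. Item $j$ has value $v_j\ge0$. Its size $\xi_{ij}$ is distributed as $X_i(a_{ij})$, where $a_{ij}\ge0$, and all sizes are independent. Let us denote
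$$\varphi_i(s):=-\ln\mathbb P(X_i(s)\le W_i),\qquad a_i(\boldsymbol x):=\sum_{j=1}^n a_{ij}x_j .$$
We call $a_i(\boldsymbol x)$ the *load* of row $i$. The problem with the constraint $\mathbb P(\sum_j\xi_{ij}x_j\le W_i\text{ for all }i)\ge q$ becomes
$$\text{maximize }\ \boldsymbol v^T\boldsymbol x\quad\text{subject to }\ \sum_{i=1}^m\varphi_i(a_i(\boldsymbol x))\le B,\quad \boldsymbol x\in\{0,1\}^n. \tag{2.1}$$
The sum in (2.1) is the *risk* of $\boldsymbol x$. We identify binary vectors with sets of items. An algorithm has *ratio* $\rho$ if it always returns a feasible set of value at least $\mathrm{OPT}/\rho$.

A *risk function* is a convex function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ that is not identically zero. It is nondecreasing and superadditive, and there is a unique $b$ with $\varphi(b)=B$. Loads above $b$ are infeasible. We may therefore assume that $\varphi$ is affine beyond $b$, with its left derivative $\varphi'(b)$ as slope. We write $\hat\varphi:=\min\{\varphi,B\}$.

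Throughout, we make the following assumptions.

- Every $\varphi_i$ is a risk function, $m\ge2$, and the data are rational.
- Each item is feasible on its own.
- Each $\hat\varphi_i$ can be evaluated in time polynomial in the input length and the number of digits required.

We use the relaxed feasible set
$$\mathcal S:=\Big\{\boldsymbol x\in[0,1]^n\ \Big|\ \sum_i\varphi_i(a_i(\boldsymbol x))\le B,\quad \sum_jx_j\sum_i\varphi_i(a_{ij})\le B\Big\}. \tag{2.2}$$
The first inequality is that of [19]. The second holds for every feasible binary vector, by superadditivity.

The set $\mathcal S$ is convex, is closed under decreasing coordinates, and contains the unit vectors. The ellipsoid method with a weak membership oracle (see Grötschel et al. [10]) therefore finds, in polynomial time, a point of $\mathcal S$ whose value is within any fixed factor of the maximum.

### 2.2 The dilation factor.

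For $N\ge1$, let $R_N$ be the linear interpolation of $y\mapsto N^y$ between consecutive integers:
$$R_N(k+u):=(1-u)N^k+uN^{k+1}\qquad(k=0,1,\dots;\ 0\le u\le1).$$
The *dilation factor* $\Gamma(\varphi,m)$ is the least $N\ge2$ such that
$$\hat\varphi(ys)\le R_N(y)\,\psi(s)\quad\text{for all }s\ge0,\ y\ge1,\qquad\text{where }\psi(s):=\varphi(s)+\frac Bm. \tag{2.3}$$
Since $N=m$ satisfies (2.3), we have $\Gamma(\varphi,m)\le m$.

**Lemma 2.1.** *The function $R_N$ is nondecreasing and has the following properties.*

1. $R_N(y)\ge N^y$.
2. $R_N(y+y')\le R_N(y)R_N(y')$.
3. *If $N'\ge N$ and $y=k+u$ as above, then $(N'/N)^k\le R_{N'}(y)/R_N(y)\le(N'/N)^{k+1}$.*

*Proof.* Part 1 follows from the convexity of $N^y$, and part 3 from the definition. Since $R_N(y+1)=NR_N(y)$, it suffices to prove part 2 for $y,y'\in[0,1]$. With $\theta=N-1$, the right-hand side is $1+(y+y')\theta+yy'\theta^2$. The left-hand side is $1+(y+y')\theta+(y+y'-1)_+\theta^2$, and $(y+y'-1)_+\le yy'$. □

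## 3 Approximability for arbitrary risk functions.

### 3.1 The upper bound.

**Theorem 3.1.** *Let $\Gamma=\max_i\Gamma(\varphi_i,m)$. Then $\max_{\boldsymbol x\in\mathcal S}\boldsymbol v^T\boldsymbol x\le256\,\Gamma\cdot\mathrm{OPT}$, and problem (2.1) has a deterministic polynomial-time algorithm with ratio $O(\Gamma)$.*

*Proof.* Let $\boldsymbol x\in\mathcal S$ and $N\ge\Gamma$, and ignore the items with $x_j=0$. Put $\beta=1/16$. Select each item $j$ independently with probability $\beta x_j/N$, and let $Y_j$ be its indicator.

First we bound the risk of one row, whose index we suppress. Put $t=\sum_ja_jx_j$ and $Z=\sum_ja_jY_j$. If $t=0$, the row contributes nothing, so assume $t>0$. For $s>0$ define
$$\Pi_s:=\prod_{l:\,a_l\le s}\Big(1+(N-1)\frac{a_lY_l}{s}\Big).$$
If every selected item has $a_l\le s$, then $R_N(Z/s)\le\Pi_s$ by Lemma 2.1. We claim that
$$\hat\varphi(Z)\le U:=2\psi(t)(\Pi_t-1)+\sum_{j:\,a_j>t}\psi(a_j)\,Y_j\,\Pi_{a_j}. \tag{3.1}$$
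All terms of $U$ are nonnegative, and there are three cases.

- The largest selected entry is some $a_j>t$. Then (2.3) gives $\hat\varphi(Z)\le\psi(a_j)R_N(Z/a_j)\le\psi(a_j)\Pi_{a_j}$.
- No selected entry exceeds $t$, and $Z\ge t$. Then $R_N(Z/t)\ge2$, so (2.3) gives $\hat\varphi(Z)\le2\psi(t)(R_N(Z/t)-1)$.
- No selected entry exceeds $t$, and $Z<t$. Then convexity gives $\varphi(Z)\le\varphi(t)Z/t\le\psi(t)(R_N(Z/t)-1)$.

This proves (3.1).

By independence and $1+z\le e^z$, we have $\mathbb E\Pi_t-1\le e^\beta-1\le\beta e^\beta$. For $a_j>t$ we have in the same way
$$\mathbb E[Y_j\Pi_{a_j}]\le\frac{\beta x_j}N\cdot N\cdot e^{\beta t/a_j}\le\beta e^\beta x_j .$$
Moreover, $\sum_{j:a_j>t}x_j\le1$ by the definition of $t$. Hence
$$\mathbb EU\le\beta e^\beta\Big(2\varphi(t)+\sum_jx_j\varphi(a_j)+\frac{3B}m\Big).$$
Summing over the rows and using both inequalities in (2.2), we obtain $\sum_i\mathbb EU_i\le6\beta e^\beta B<0.4B$.

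Next we consider the value $V=\sum_jv_jY_j$, whose mean is $\mu=\beta\boldsymbol v^T\boldsymbol x/N$. If some item has value at least $\mu/16$, we take that item alone. Otherwise $\mathrm{Var}(V)\le\mu^2/16$, and
$$\Psi:=\frac1B\sum_iU_i+\frac{4(V-\mu)^2}{\mu^2}$$
has mean below $0.65$. Any outcome with $\Psi\le0.7$ has $V\ge\mu/2$ and $\sum_i\hat\varphi_i(Z_i)\le0.7B$. No term of this sum is truncated, so the outcome is feasible. In both cases we obtain a feasible set of value at least $\boldsymbol v^T\boldsymbol x/(256N)$. Taking $N=\Gamma$ proves the first assertion.

For the algorithm, compute $\boldsymbol x\in\mathcal S$ with at least half the maximum value. Replace the coefficients $\psi_i(\cdot)/B$ in $\Psi$ by rational upper bounds accurate to one percent. Each $U_i$ is an explicit sum of products of independent factors, so conditional expectations of $\Psi$ can be computed in polynomial time. Fix the $Y_j$ one at a time without increasing the conditional expectation.

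We do this for every power of two $N\in[2,2m]$, so $\Gamma$ need not be known. We keep the outcomes that pass a numerical test accepting all risks up to $0.7B$ and none above $B$. The best of these outcomes and of the single items has ratio at most $1024\,\Gamma$. □

### 3.2 The lower bound.

We let the model depend on the dimension. In this subsection, $\varphi_m$ denotes the risk function shared by all rows of an instance with $m$ rows, and $\varphi_m(b_m)=B$. We call the sequence $(\varphi_m)$ *computable* if $|\ln b_m|\le m^{O(1)}$ and $\hat\varphi_m(s)$ can be evaluated in time polynomial in $m$, the length of $s$, and the number of digits required.

We use the theorem of Håstad [11] in the derandomized form of Zuckerman [20]: *for every $\delta>0$, it is $\mathcal{NP}$-hard to distinguish $n$-vertex graphs with independence number at least $n^{1-\delta}$ from those with independence number at most $n^\delta$.* Independence numbers multiply under the lexicographic product, so both properties pass to lexicographic powers.

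**Theorem 3.2.** *Let $(\varphi_m)$ be a computable sequence of risk functions, and put $\Gamma_m=\Gamma(\varphi_m,m)$. Let $\varepsilon>0$, and suppose that $\Gamma_m\ge m^\varepsilon$ for all large $m$. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm for these instances has ratio $\Gamma_mm^{-\varepsilon}$ for all large $m$, even when all values equal $1$.*

*Proof.* Choose $\delta$ such that $1/\delta$ is an integer and $(3/\varepsilon+3)\delta\le\varepsilon/2$. Let $G_0$ be an instance of the graph problem, with a large number $n_0$ of vertices. Put $m=n_0^{1/\delta}$, and drop the index from $\varphi_m$, $b_m$, and $\Gamma_m$.

*Step 1: a witness.* We compute an integer $N\ge\lfloor\Gamma/8\rfloor$ and rationals $s>0$ and $1<y\le3/\varepsilon$ such that
$$\hat\varphi(ys)\ge R_N(y)\psi(s). \tag{3.2}$$
Some pair $(s_1,y_1)$ violates (2.3) for $N_1=\Gamma/2$. Then $N_1^{y_1}\le m$, so $y_1\le2/\varepsilon$. Also $\varphi(s_1)<B$ and $\varphi(y_1s_1)>B/m$. By convexity, $b/(my_1)\le s_1\le b$.

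A grid of polynomial size therefore contains numbers $s,y$ with
$$(1-m^{-2})s_1\le s\le s_1,\qquad y_1+\frac1{2m}\le y\le y_1+\frac1m .$$
For them $ys\ge y_1s_1$, and $R_{N_1}(y)\le R_{N_1}(y_1)R_{N_1}(1/m)\le2R_{N_1}(y_1)$. By part 3 of Lemma 2.1, the triple $(\lfloor\Gamma/8\rfloor,s,y)$ satisfies (3.2) with a spare factor of $2$.

Since $\psi\ge B/m$, a numerical test can accept every triple with this spare factor while accepting only triples that satisfy (3.2). We search the grid and the integers $2\le N\le m$, and take an accepted triple with the largest $N$.

*Step 2: the instance.* Write $y=k+u$, with an integer $k\ge1$ and $0<u\le1$, and abbreviate $\psi=\psi(s)$. Since $n_0\le N/4$, inequality (3.2) gives $4R_{n_0}(y)\psi\le B$. Using an approximation of $\psi$, we can thus find a power $n\ge n_0$ of $n_0$ such that
$$3R_n(y)\le B/\psi\le4R_{nn_0}(y). \tag{3.3}$$
In particular $n\le m$. Let $G$ be the lexicographic power of $G_0$ with $n$ vertices. Its vertices are the items.

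Put $d=\lfloor1/u\rfloor$, and partition the vertices into $\ell=\lceil n/d\rceil$ blocks of size at most $d$. From $\max\{1,un\}\le\ell\le1+2un$ we get
$$\tfrac12R_n(y)\le n^k\ell\le3R_n(y). \tag{3.4}$$
Create one row for each $k$-clique $Q$ and each block $D$. Its entries are $s$ on $Q$, $us$ on those vertices of $D$ that are adjacent to all of $Q$, and $0$ elsewhere. By (3.3) and (3.4), there are at most $B/\psi\le m$ such rows. Add zero rows to reach exactly $m$.

*Step 3: a large independent set is feasible.* An independent set that meets $Q$ contains one vertex of $Q$ and no common neighbor of $Q$. Its load in row $(Q,D)$ is then $s$. An independent set that misses $Q$ has load at most $dus\le s$. So every independent set has risk at most $(B/\psi)\varphi(s)\le B$. In the first case of the graph problem, it follows that $\mathrm{OPT}\ge n^{1-\delta}$.

*Step 4: otherwise all feasible sets are small.* Suppose that the independence number of $G$ is at most $n^\delta$. By the Erdős–Szekeres bound on Ramsey numbers, any $r:=(\lfloor n^\delta\rfloor+1)^k$ vertices contain a $(k+1)$-clique.

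Let $S$ be feasible, put $\sigma=|S|/r$, and assume for now that $\sigma\ge1$. For $j\le k+1$, double counting over the $r$-subsets of $S$ shows that $S$ contains at least $\binom{|S|}j/\binom rj\ge\sigma^j$ cliques of size $j$.

Consider a row $(Q,D)$ with $Q\subseteq S$, and let $e$ be the number of common neighbors of $Q$ in $D\cap S$. Since $e$ is an integer, convexity gives
$$\varphi((k+eu)s)\ge\varphi(ks)+e\,[\varphi(ys)-\varphi(ks)].$$
There are at least $\sigma^k\ell$ such rows, and their numbers $e$ add up to at least $\sigma^{k+1}$. Hence
$$B\ge\sigma^k\ell\,\varphi(ks)+\sigma^{k+1}[\varphi(ys)-\varphi(ks)]\ge\sigma^k\min\{\ell,\sigma\}\,\varphi(ys).$$
Put $n'=4nn_0$. By Lemma 2.1, (3.3), and (3.2), we have $R_{n'}(y)\ge B/\psi\ge R_N(y)$. Thus $n'\ge N$, and
$$\sigma^k\min\{\ell,\sigma\}\le\frac{B}{R_N(y)\psi}\le\frac{R_{n'}(y)}{R_N(y)} .$$
If $\sigma\le\ell$, part 3 of Lemma 2.1 gives $\sigma\le n'/N$. If $\sigma>\ell$, we use $R_N(y)\ge N^k$ and $R_{n'}(y)\le(4n_0)^{k+1}\cdot2n^k\ell$, and obtain $\sigma\le32n_0^2n/N$. As $32n_0^2n/N\ge n'/N\ge1$, this last bound holds in every case, including $\sigma<1$. Therefore $\mathrm{OPT}\le32n_0^2rn/N$.

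The quotient of the bounds in Steps 3 and 4 is
$$\frac N{32n_0^2\,r\,n^\delta}\ge\frac{N}{2^{k+5}m^{(k+3)\delta}},$$
which exceeds $\Gamma m^{-\varepsilon}$ for large $m$. An algorithm with that ratio would distinguish the two cases. □

## 4 The exact threshold for risk functions of finite order.

A risk function has *order* $p\in\{1,2,\dots\}$ if $\varphi(s)/s^p$ has a finite positive limit as $s\to0+$. Let $S(p,r)$ be the number of partitions of a $p$-element set into $r$ blocks, and let
$$T_p(\alpha):=\sum_{r=1}^pS(p,r)\alpha^r=\mathbb E[\mathrm{Pois}(\alpha)^p]$$
be the Touchard polynomial. We denote by $\alpha_p$ the positive solution of $T_p(\alpha)=1$. For example,
$$\alpha_1=1,\qquad\alpha_2=\frac{\sqrt5-1}2,\qquad\alpha_3=\sqrt2-1,\qquad\alpha_4=0.285\ldots$$

### 4.1 The upper bound.

The next lemma is a form of Rosenthal's inequality with sharp constants (compare Ibragimov & Sharakhmetov [12]). We need weights that do not depend on the row.

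**Lemma 4.1.** *For $p\ge1$ and $0<\alpha\le1$, there are $A_p,A_p'\ge0$ with $A_p+A'_p=T_p(\alpha)$ and the following property. Let $g$ be a polynomial of degree at most $p$ with nonnegative coefficients and $g(0)=0$. Let $a_j\ge0$ and $x_j\in[0,1]$, and let the $Y_j$ be independent Bernoulli variables with means $\alpha x_j$. Then*
$$\mathbb E\,g\Big(\sum_ja_jY_j\Big)\le A_p\,g\Big(\sum_ja_jx_j\Big)+A_p'\sum_jx_j\,g(a_j).$$

*Proof.* Put $Z=\sum_ja_jY_j$ and $\mu_l=\sum_jx_ja_j^l$, and let $k\ge2$. Expand $Z^k$ and group the terms according to which indices coincide. This gives $\mathbb EZ^k\le\sum_{P}\alpha^{|P|}\prod_{C\in P}\mu_{|C|}$, where $P$ runs over the partitions of $\{1,\dots,k\}$.

Hölder's inequality gives $\mu_l\le\mu_1^{(k-l)/(k-1)}\mu_k^{(l-1)/(k-1)}$ for $1\le l\le k$. For a partition with $r$ blocks, it follows that
$$\prod_{C\in P}\mu_{|C|}\le(\mu_1^k)^{\frac{r-1}{k-1}}\mu_k^{\frac{k-r}{k-1}}\le\frac{r-1}{k-1}\mu_1^k+\frac{k-r}{k-1}\mu_k .$$
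Thus $\mathbb EZ^k\le A_k\mu_1^k+A_k'\mu_k$, where
$$A_k=\sum_rS(k,r)\alpha^r\frac{r-1}{k-1},\qquad A_k'=\sum_rS(k,r)\alpha^r\frac{k-r}{k-1}.$$
The same bound holds for $k=1$ with $A_1=0$ and $A_1'=\alpha$. The sequence $A'_k$ is nondecreasing term by term. So is $A_k$, because $S(k+1,r)\ge2S(k,r)$ for $r\ge2$. Summing over the monomials of $g$ finishes the proof. □

**Theorem 4.1.** *Fix $\varepsilon>0$ and a finite set $\mathcal F$ of risk functions of orders at most $p$. Given a test for the feasibility of a set, problem (2.1) with all $\varphi_i\in\mathcal F$ has a deterministic polynomial-time algorithm with ratio $1/\alpha_p+\varepsilon$.*

The test serves only to choose among polynomially many candidates. If numerical evaluation replaces it, the guarantee on the value is unchanged, and the risk exceeds $B$ by at most an exponentially small amount.

*Proof.* First we choose the constants. Take a rational $0<\alpha<\alpha_p$ and put $T=T_p(\alpha)$, so that $\alpha\le T<1$. Take a small rational $\eta>0$ with $(1+\eta)(1+2\eta)T\le1-3\eta$.

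Let $p_i$ be the order of $\varphi_i$. By convexity, $\varphi_i(s)\sim cs^{p_i}$ implies $\varphi_i'(s)\sim cp_is^{p_i-1}$ for the right derivative. This derivative is bounded, since $\varphi_i$ is eventually affine. So there are positive rationals $c_i,C,\delta$, determined by $\mathcal F$ and $\eta$, such that
$$c_ip_is^{p_i-1}\le\varphi_i'(s)\quad(0<s\le\delta),\qquad\varphi_i'(s)\le(1+\eta+Cs)\,c_ip_is^{p_i-1}\quad(s>0). \tag{4.1}$$
Decrease $\delta$ until $C\delta\,(T+T_{p+1}(\alpha))\le\eta T$, and set
$$M=\Big\lceil B\big/\min_{\varphi\in\mathcal F}\varphi(\delta)\Big\rceil,\qquad L=\lceil M/\eta^3\rceil,\qquad n_1=\lceil ML/\eta\rceil .$$

Next we enumerate partial information about an optimal set $S^*$. All sets of at most $n_1$ items are candidates, so assume $|S^*|>n_1$. Guess the set $H$ of the $n_1$ most valuable items of $S^*$. Guess also the set $I$ of rows in which $S^*$ has load above $\delta$, noting that $|I|\le M$.

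Let $h_i$ and $t_i$ be the loads of $H$ and of $S^*\setminus H$. For $i\notin I$ define
$$g_i(z):=c_i\big((h_i+z)^{p_i}-h_i^{p_i}\big),\qquad G_i(z):=(1+\eta+C\delta+Cz)\,g_i(z).$$
Integrating (4.1) gives, for all $z\ge0$,
$$g_i(t_i)\le\varphi_i(h_i+t_i)-\varphi_i(h_i),\qquad\varphi_i(h_i+z)-\varphi_i(h_i)\le G_i(z). \tag{4.2}$$
Put $r=\sum_{i\notin I}g_i(t_i)$. Guess $\tilde r\in[r,(1+\eta)r]$ and, for $i\in I$, numbers $\tilde t_i\in[t_i,(1+\eta)t_i]$. Each may be taken to be $0$ or one of polynomially many powers of $1+\eta$.

Retain the items $j\notin H$ with $v_j\le\min_{l\in H}v_l$ and with $a_{ij}\le\tilde t_i/L$ for all $i\in I$. For vectors $\boldsymbol x$ with entries in $[0,1]$ on these items, impose
$$a_i(\boldsymbol x)\le\tilde t_i\ \ (i\in I),\quad a_i(\boldsymbol x)\le\delta\ \ (i\notin I),\quad\sum_{i\notin I}g_i(a_i(\boldsymbol x))\le\tilde r,\quad\sum_jx_j\sum_{i\notin I}g_i(a_{ij})\le\tilde r. \tag{4.3}$$
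Discard also the items whose unit vectors violate (4.3). At most $ML$ items of $S^*\setminus H$ are lost in all, and their total value is at most $\eta\,\mathrm{OPT}$. The rest of $S^*\setminus H$ satisfies (4.3). The ellipsoid method therefore finds a solution $\boldsymbol x$ of (4.3) with
$$\nu:=\sum_{j\in H}v_j+\boldsymbol v^T\boldsymbol x\ge(1-2\eta)\,\mathrm{OPT}.$$

Finally we round. Let the $Y_j$ be independent Bernoulli variables with means $\alpha x_j$. Put $Z_i=a_i(\boldsymbol Y)$ and $V=\boldsymbol v^T\boldsymbol Y$, and define
$$\Psi:=\frac{1+\eta}{\tilde r}\sum_{i\notin I}G_i(Z_i)+\sum_{i\in I}\frac{(Z_i-\mathbb EZ_i)^2}{\eta^2\tilde t_i^{\,2}}+\frac{(V-\mathbb EV)^2}{\eta^2\nu^2}.$$
A term with zero denominator has zero numerator and is omitted. Applying Lemma 4.1 to $g_i(z)$ and to $zg_i(z)$, and using (4.3) and $a_{ij}\le\delta$, we obtain
$$\mathbb E\sum_{i\notin I}G_i(Z_i)\le\big[(1+\eta+C\delta)T+C\delta\,T_{p+1}(\alpha)\big]\tilde r\le(1+2\eta)T\tilde r .$$
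Also $\mathrm{Var}(Z_i)\le\tilde t_i^{\,2}/L$ for $i\in I$, and $\mathrm{Var}(V)\le\nu^2/n_1$. Hence $\mathbb E\Psi\le(1-3\eta)+\eta+\eta<1$. As $\Psi$ is a polynomial of bounded degree, conditional expectations yield an outcome with $\Psi<1$ in polynomial time.

For this outcome, $Z_i\le(\alpha+\eta)\tilde t_i\le t_i$ for $i\in I$, and $\sum_{i\notin I}G_i(Z_i)\le r$. By (4.2), the set $H\cup\{j:Y_j=1\}$ has no more risk than $S^*$. Its value is at least $(\alpha-\eta)\nu$. Taking $\alpha$ close to $\alpha_p$ and $\eta$ small completes the proof. □

### 4.2 The lower bound.

A label cover instance consists of a bipartite graph on $U\cup V$, regular on each side, and a map $\pi_{uw}:\Sigma\to\Sigma'$ for each edge $uw$, where $u\in U$ and $w\in V$. A labeling satisfies the edge if $\pi_{uw}$ sends the label of $u$ to that of $w$.

We use the following consequence of the PCP theorem and parallel repetition (see Raz [17] and Feige [6]): *for every $\delta>0$, it is $\mathcal{NP}$-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\delta$ can be, with degrees and alphabets of constant size.*

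**Theorem 4.2.** *Fix a risk function $\varphi$ of order $p\ge2$ and $\varepsilon>0$. Problem (2.1) with all $\varphi_i=\varphi$ and unit values is $\mathcal{NP}$-hard to approximate within $1/\alpha_p-\varepsilon$. For some $\eta>0$, this remains true if the output may have risk $(1+\eta)B$.*

*Proof.* The items are the pairs $(u,l)\in U\times\Sigma$. There is one row for each $w\in V$ and each map $f$ from $\Sigma'$ to the set of neighbors of $w$. Item $(u,l)$ has entry $\tau$ in row $(w,f)$ if $u$ is a neighbor of $w$ and $f(\pi_{uw}(l))=u$. All other entries are zero.

Let $\varphi(s)\sim cs^p$, fix $0<\eta<1/8$, and choose a rational $\tau$ with
$$(1-2\eta)B\le mc\tau^p\le(1-\eta)B.$$
For a set $S$ of items, let $Z$ be the number of its items with nonzero entry in a uniformly random row. The variable $Z$ is bounded by a constant, and $\tau\to0$ as the instance grows. So the risk of $S$ is $(1+o(1))\,mc\tau^p\,\mathbb EZ^p$, uniformly in $S$.

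If a labeling satisfies all edges, the $|U|$ corresponding items have $Z=1$ in every row. Then $\mathrm{OPT}\ge|U|$ for large instances.

Now suppose that no labeling satisfies more than a fraction $\delta$ of the edges. Let $S$ have risk at most $(1+\eta)B$, so that $\mathbb EZ^p\le1+4\eta\le2$. Put $S_u=\{l:(u,l)\in S\}$ and $\beta=|S|/|U|$. By regularity, $\beta=\mathbb EZ\le2$.

Given $w$, we have $Z=\sum_{r\in\Sigma'}Z_r$, where $Z_r$ counts the labels $l\in S_{f(r)}$ with $\pi_{f(r)w}(l)=r$. The $Z_r$ are independent and take nonnegative integer values. Define
$$\lambda_w=\mathbb E[Z\mid w],\qquad\mu_w=\max_r\mathbb E[Z_r\mid w],\qquad\rho_w=\max_r\mathbb P(Z_r>0\mid w).$$

First we show that $\mu_w$ is small on average. Label each $w$ by an $r$ that attains $\rho_w$. Label each $u$ by a uniformly random element of $S_u$, or arbitrarily if $S_u$ is empty. At most a fraction $2\sqrt\delta$ of the edges have $|S_u|>1/\sqrt\delta$. So the expected fraction of satisfied edges is at least $\sqrt\delta\,(\mathbb E\rho_w-2\sqrt\delta)$, and hence $\mathbb E\rho_w\le3\sqrt\delta$.

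The Cauchy–Schwarz inequality and $Z_r^2\le Z^p$ give $\mu_w^2\le\rho_w\mathbb E[Z^p\mid w]$. A second application gives $\mathbb E\mu_w\le3\delta^{1/4}$.

Next we expand $Z^p$ over the partitions $P$ of $\{1,\dots,p\}$. Since $Z_r^k\ge Z_r$ for $k\ge1$,
$$\mathbb E[Z^p\mid w]\ge\sum_P\ \sum_{r_1,\dots,r_{|P|}\text{ distinct}}\ \prod_{j=1}^{|P|}\mathbb E[Z_{r_j}\mid w]\ge\sum_P(\lambda_w-p\mu_w)_+^{|P|}=T_p\big((\lambda_w-p\mu_w)_+\big).$$
Jensen's inequality yields $T_p((\beta-3p\delta^{1/4})_+)\le1+4\eta$. For small $\eta$ and $\delta$, the number $|S|/|U|$ thus exceeds $\alpha_p$ by as little as we wish. □

## 5 Thresholds for various distributions.

The following lemma simplifies the calculation of $\Gamma$.

**Lemma 5.1.** *Let $\chi=b\varphi'(b)/B$, and let*
$$\Gamma_0:=\max\Big\{1,\ \sup_{s\le b,\ y\ge2}\big(\hat\varphi(ys)/\psi(s)\big)^{1/y}\Big\}.$$
*Then $\Gamma_0\le\sqrt m$ and $\Gamma(\varphi,m)\le\max\{2,\sqrt{1+\chi}\,\Gamma_0\}$.*

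*Proof.* The first bound follows from $\hat\varphi(ys)/\psi(s)\le m$. Let $N=\max\{2,\sqrt{1+\chi}\,\Gamma_0\}$. Inequality (2.3) is trivial for $s>b$. For $s\le b$ and $y\ge2$ it follows from $R_N(y)\ge N^y$.

Let $s\le b$ and $y=1+u\le2$. As $\varphi$ is affine beyond $b$, we have $\varphi(2s)\le(1+\chi)\hat\varphi(2s)\le N^2\psi(s)$. By convexity,
$$\varphi(ys)\le(1-u)\varphi(s)+u\varphi(2s)\le R_N(y)\psi(s).\qquad\square$$

In particular, every fixed risk function admits the ratio $O(\sqrt m)$.

### 5.1 Threshold result for the gamma and Poisson distributions.

Let $\xi_{ij}\sim\mathrm{Gamma}(a_{ij},\theta_i)$. The function $\varphi_i$ is convex by Theorem 3.1 of [19]. As $s\to0+$, we have $\varphi_i(s)\sim s\int_{W_i/\theta_i}^\infty t^{-1}e^{-t}dt$, so the order is $1$.

Let $\xi_{ij}\sim\mathrm{Pois}(a_{ij})$ and $K_i=\lfloor W_i\rfloor$. The function $\varphi_i$ is convex by Theorem 3.3 of [19], and $\varphi_i(s)\sim s^{K_i+1}/(K_i+1)!$. Theorems 4.1 and 4.2 give the following.

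**Corollary 5.1.** *Given a feasibility test, the gamma model has a PTAS when the numbers $W_i/\theta_i$ lie in a fixed finite set. Given such a test, the Poisson model with capacities at most a fixed integer $K\ge1$ can be approximated within $1/\alpha_{K+1}+\varepsilon$. It is $\mathcal{NP}$-hard to approximate within $1/\alpha_{K+1}-\varepsilon$.*

### 5.2 Threshold result for the normal distribution.

Let $\xi_{ij}\sim\mathcal N(\mu_{ij},\lambda_i\mu_{ij})$, and put $a_{ij}=\mu_{ij}/W_i$ and $\omega_i=W_i/\lambda_i$. With $\Phi$ the standard normal c.d.f., a row with parameter $\omega$ has
$$\varphi(s)=-\ln\Phi(g(s)),\qquad g(s)=\sqrt\omega\,\frac{1-s}{\sqrt s}.$$
We assume $q\ge1/2$, so that $b\le1$, and $\omega\ge4$.

These assumptions make $\varphi$ convex on $[0,1]$. Indeed, with $\rho=\Phi'/\Phi$ we have $\varphi''=\rho(g)[(g+\rho(g))g'^2-g'']$. The function $z+\rho(z)$ is increasing by Lemma 3.1 of [19]. Hence, on $(0,1]$,
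$$\frac{g''}{g'^2}=\frac{\sqrt s\,(3+s)}{\sqrt\omega\,(1+s)^2}\le\frac34<\sqrt{2/\pi}\le g+\rho(g).$$

Let us denote $\gamma(\kappa):=(3\sqrt{1+2\kappa}-1-\kappa)/8$, which increases from $1/4$ to $1/2$ on $[0,4]$. Define
$$\Delta(m,\omega):=\begin{cases}m^{\gamma(\omega/\ln m)}&\text{for }\omega\le4\ln m,\\ \min\{m,\ m^{1/2}(\omega/(4\ln m))^{1/4}\}&\text{for }\omega\ge4\ln m.\end{cases}$$

**Theorem 5.1.** *For fixed $q\ge1/2$, the numbers $\Gamma(\varphi,m)$ and $\Delta(m,\omega)$ agree up to a factor $(\ln m)^{O(1)}$ as $m\to\infty$, uniformly in $\omega\ge4$.*

*Proof.* Implied constants depend only on $q$. Put $\Lambda(s)=(1-s)_+^2/(2s)$. The usual bounds on the normal tail give
$$\Omega\Big(\frac{e^{-\omega\Lambda(s)}}{1+\sqrt{\omega\Lambda(s)}}\Big)\le\hat\varphi(s)\le e^{-\omega\Lambda(s)}\qquad(s>0). \tag{5.1}$$
Since $g(b)=\Phi^{-1}(q)$ and $b|g'(b)|=\frac12\sqrt{g(b)^2+4\omega}$, we have $\chi=O(\sqrt\omega)$. Define $s_0\in(0,1)$ by $\omega\Lambda(s_0)=\ln m$. For large $m$, (5.1) gives $\psi(s_0)\le(1+B)/m$.

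First let $\kappa:=\omega/\ln m\le4$, so that $s_0\le1/2$. Consider
$$h_s(y):=\Lambda(s)-\Lambda(ys)=\int_1^y\frac{(1-t^2s^2)_+}{2s}\,\frac{dt}{t^2}.$$
This is nonincreasing in $s$. The first factor of the integrand is nonincreasing in $t$, so $h_s(y)/(1-1/y)$ is nonincreasing in $y$. For $y\ge2$ it follows that
$$h_s(y)\le(2-2/y)\,h_s(2)\le y\,h_s(2)/2.$$
For $s\le b$ put $s'=\max\{s,s_0\}$. By (5.1), $\psi(s)=\Omega(e^{-\omega\Lambda(s')}/\sqrt{\ln m})$ and $\hat\varphi(ys)\le e^{-\omega\Lambda(ys')}$. Thus, for $y\ge2$,
$$\frac{\hat\varphi(ys)}{\psi(s)}\le O(\sqrt{\ln m})\,e^{\omega h_{s'}(y)}\le O(\sqrt{\ln m})\,e^{y\omega h_{s_0}(2)/2}.$$
Lemma 5.1 now gives $\Gamma=O(\sqrt{\ln m})\,e^{\omega h_{s_0}(2)/2}$. Conversely, (2.3) at $(s,y)=(s_0,2)$ and (5.1) give $\Gamma^2=\Omega(e^{\omega h_{s_0}(2)}/\sqrt{\ln m})$.

It remains to calculate the exponent. The equation $\kappa\Lambda(s_0)=1$ has the solution $s_0=(\sqrt{1+2\kappa}-1)/(\sqrt{1+2\kappa}+1)$, and $h_{s_0}(2)=(1-2s_0^2)/(4s_0)$. Therefore
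$$\frac{\omega h_{s_0}(2)}{2\ln m}=\frac{1-2s_0^2}{4(1-s_0)^2}=\gamma(\kappa).$$

Next let $\omega\ge4\ln m$, so that $s_0\ge1/2$. Lemma 5.1 gives $\Gamma=O(m^{1/2}\omega^{1/4})$, and always $\Gamma\le m$. For the lower bound write $1/s_0=1+u$. Then $u^2=2\Lambda(s_0)/s_0\le4\ln m/\omega\le1$. Inequality (2.3) at $(s,y)=(s_0,1+u)$ gives
$$B\le(\Gamma+u\Gamma^2)(1+B)/m.$$
Hence $\Gamma=\Omega(\min\{m,\sqrt{m/u}\})=\Omega(\Delta(m,\omega))$. □

Since $\Delta$ is nondecreasing in $\omega$, Theorems 3.1, 3.2, and 5.1 yield the following.

**Corollary 5.2.** *Fix $q\ge1/2$ and $0<\varepsilon<1/4$. Let $\omega(m)\ge4$ be rational, polynomially bounded, and computable in time polynomial in $m$. The normal model with $4\le W_i/\lambda_i\le\omega(m)$ can be approximated within $\Delta(m,\omega(m))(\ln m)^{O(1)}$. Unless $\mathcal P=\mathcal{NP}$, it cannot be approximated within $\Delta(m,\omega(m))\,m^{-\varepsilon}$. In particular, the threshold exponent is $1/4$ whenever $\omega(m)=o(\ln m)$.*

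The linear inequality in (2.2) is essential here. Fix $\omega$, and take $n=m$, unit values, $a_{ii}=b$, and $a_{ij}=0$ for $i\ne j$. Then $\mathrm{OPT}=1$. By (5.1), the relaxation without that inequality admits $x_j=\Omega(1/\ln m)$ for all $j$, so its gap is $\Omega(m/\ln m)$.

### 5.3 Threshold result for the binomial distribution.

Let $\xi_{ij}$ be binomial with $a_{ij}\in\{0,1,2,\dots\}$ trials and success probability $\theta_i\in(0,1)$. By Theorem 3.4 of [19], the regularized beta function extends $\varphi_i$ to a convex function of a real argument.

**Corollary 5.3.** *If the pairs $(W_i,\theta_i)$ lie in a fixed finite set, the binomial model can be approximated within $O(\sqrt m)$. For any single fixed pair with $W\ge1$ and any $0<\varepsilon<1/2$, it is $\mathcal{NP}$-hard to approximate within $m^{1/2-\varepsilon}$.*

*Proof.* The upper bound follows from Theorem 3.1 and Lemma 5.1. For the lower bound put $K=\lfloor W\rfloor$, so that $\varphi(K)=0<\varphi(2K)$. Then (3.2) holds with
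$$s=K,\qquad y=2,\qquad N=\Big\lfloor\sqrt{m\hat\varphi(2K)/B}\Big\rfloor=\Theta(\sqrt m).$$
Apply Steps 2–4 of the proof of Theorem 3.2 to this triple. Here $k=u=1$, so every entry is $0$ or $K$, and the result is a binomial instance. Its gap is $\Omega(Nm^{-\varepsilon/2})$, which exceeds $m^{1/2-\varepsilon}$ for large $m$. □
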